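# Near-Optimal Convergence to Wardrop Equilibria in Multi-Commodity Games by Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fischer, Räcke, and Vöcking showed that agents who sample alternative paths and move cautiously to better ones approximate the optimal potential of a Wardrop routing game in polynomially many rounds. Their theorem requires a single commodity. They asked whether it extends to several, for their protocol or a similar one.

We answer this question and determine the convergence time up to logarithmic factors. We give a memoryless sampling policy that reaches a $(1+\epsilon)$-approximation of the optimal potential in $\tilde{\mathcal O}(d^2/\epsilon)$ rounds, for any number of commodities and any initial flow. Here $d$ bounds the relative slope of the latency functions. The hidden factors are polylogarithmic in the number of paths, the inverse exploration probability, and the initial approximation ratio. The earlier bound was $\tilde{\mathcal O}(d^{12}/\epsilon^7)$ even on parallel links. We also prove that the original protocol needs only $\tilde{\mathcal O}(d^6/\epsilon^3)$ rounds in multi-commodity games.

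Finally, we show that every monotone Markovian policy based on path latencies needs $\Omega(d^2/\epsilon)$ rounds. The earlier lower bound was $\Omega(d/\sqrt\epsilon)$.

**Keywords:** Wardrop equilibria, multi-commodity routing, adaptive sampling, convergence time

## 1. INTRODUCTION

A Wardrop equilibrium is a useful prediction for a network only if its users can find it in reasonable time. The difficulty is that they act concurrently. A path that looks attractive draws many users at once and may then be worse than the paths they left. Users must therefore move slowly, and the question is how slowly.

Fischer, Räcke, and Vöcking [9] showed that the answer is governed by the *relative slope* of the latency functions, which for polynomials with non-negative coefficients is at most the degree. Their exploration-replication policy approximates the optimal potential in a time that depends only polylogarithmically on the coefficients. This result is restricted to symmetric games, in which all agents have the same set of paths. For asymmetric games they bound only the number of rounds spent outside a bicriteria equilibrium, and such a state can have a potential far above the optimum.

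In this paper we treat asymmetric games and close the polynomial gap between the upper and lower bounds. We begin with the definitions.

### 1.1 The Model

#### 1.1.1 Flows and equilibria

There is a finite set $E$ of edges with differentiable, non-decreasing latency functions $\ell_e:[0,1]\to\mathbb R_{\ge0}$. Commodity $i\in[k]$ has a rate $r_i>0$ and a set of paths $\mathcal P_i\subseteq 2^E$, where $\sum_i r_i=1$. Paths of different commodities are regarded as distinct. Let $N=\max_i|\mathcal P_i|$, and let $L$ be the largest number of edges in a path.

A flow $f$ assigns volumes $f_P\ge0$ with $\sum_{P\in\mathcal P_i}f_P=r_i$. It induces loads $f_e=\sum_{P\ni e}f_P$ and path latencies $\ell_P=\sum_{e\in P}\ell_e(f_e)$. We write

$$p_P=\frac{f_P}{r_i}\quad(P\in\mathcal P_i),\qquad \bar\ell_i=\sum_{P\in\mathcal P_i}p_P\ell_P,\qquad \bar\ell=\sum_i r_i\bar\ell_i=\sum_e f_e\ell_e(f_e).$$

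A flow is a *Wardrop equilibrium* [13] if every commodity uses only its paths of least latency.

#### 1.1.2 The potential

The equilibria are the minimizers of the convex potential $\Phi(f)=\sum_e\int_0^{f_e}\ell_e(u)\,du$ [4]. Fix a minimizer $f^*$, with shares $p^*$ and potential $\Phi^*$. With $B_e(x,y)=\int_x^y(\ell_e(u)-\ell_e(x))\,du\ge0$, any two flows satisfy

$$\Phi(f')-\Phi(f)=\sum_P\ell_P(f)(f'_P-f_P)+\sum_eB_e(f_e,f'_e).\tag{1}$$

As in [9], we allow a shift $\alpha\ge0$. We append to all paths one common edge of constant latency $\alpha$, not counted in $L$. From now on, $\ell_P$, $\bar\ell$, and $\Phi$ include this edge. In unshifted terms, the guarantee $\Phi\le(1+\epsilon)\Phi^*$ thus reads $\Phi\le(1+\epsilon)\Phi^*+\epsilon\alpha$. Like [9], we assume that the smallest path latency at zero load, $\ell_{\min}$, is positive after the shift. We denote the initial ratio $\Phi(f_{\rm init})/\Phi^*$ by $\rho$.

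#### 1.1.3 Relative slope

We assume that all latency functions have *relative slope* $d$, that is, $x\ell_e'(x)\le d\,\ell_e(x)$ on $[0,1]$. Rounding up, we take $d$ to be a positive integer.

**Fact 1.** *Let $e$ be an edge.*

*(a) If $0<x\le y$, then $\ell_e(y)\le(y/x)^d\ell_e(x)$.*

*(b) We have $(x\ell_e(x))'\le(d+1)\ell_e(x)$. Consequently, $\bar\ell\le(d+1)\Phi$.*

*(c) We have $B_e(x,y)\ge\frac{\min\{x,y\}}{2d}\big(\sqrt{\ell_e(y)}-\sqrt{\ell_e(x)}\big)^2$.*

*Proof.* Part (a) holds because $\ell_e(x)/x^d$ is non-increasing, and (b) follows from the product rule. For (c), let $M=\max\{\ell_e(x),\ell_e(y)\}$, which we may assume to be positive. For $u$ between $x$ and $y$ we have $\min\{x,y\}\,\ell'_e(u)/(dM)\le1$. Multiplying by $|\ell_e(u)-\ell_e(x)|$ and integrating gives

$$B_e(x,y)\ge\frac{\min\{x,y\}}{2dM}\,(\ell_e(y)-\ell_e(x))^2.$$

Now use $(\sqrt{\ell_e(y)}+\sqrt{\ell_e(x)})^2\ge M$. □

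#### 1.1.4 Rounds and sampling

Agents act simultaneously in rounds, using the flow and the latencies at the start of the round. As in [9], we work in the fluid limit, so the volume $\mu_{PQ}$ that moves from $P$ to $Q$ equals its expectation. Sums over pairs $P,Q$ always range over paths of the same commodity.

To *sample* a path, an agent copies the path of a random agent of its commodity with probability $1-\beta$, and otherwise picks one of its paths uniformly. Hence $Q\in\mathcal P_i$ is drawn with probability

$$q_Q=(1-\beta)p_Q+\beta/|\mathcal P_i|\ \in[\beta/N,1].$$

We assume $0<\beta\le1/2$ and impose the constraint from [9],

$$\beta L\,\ell'_{\max}\le\ell_{\min},\qquad\text{where}\quad \ell'_{\max}=\max_e\sup_{x\in[0,\beta]}\ell_e'(x).\tag{2}$$

The size of the network and the absolute slopes enter our bounds only through $\log\rho$ and

$$\Lambda=\ln(2N/\beta)\ge1 .$$

### 1.2 Summary of our results

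In our policy, agents wake up rarely and then inspect a batch of samples. For $\beta\le\epsilon/(200d)$, it reaches and keeps a potential of at most $(1+\epsilon)\Phi^*$ after

$$\mathcal O\left(\frac{d^2\Lambda}{\epsilon}+d^2\Lambda^2\log^2(2d\Lambda)\,\log\frac{2\rho}{\epsilon}\right)$$

rounds (Theorem 11). Agents have no memory, see only path latencies, and move only to better paths. A batch contains $\tilde{\mathcal O}(d)$ samples, but the expected number of samples per agent and round is only $1/(8d)$. If agents are limited to one sample per round, they can use the policy of [9], for which we also prove a multi-commodity bound (Theorem 12).

| Result | Games | Rounds |
|---|---|---|
| [9, Thm. 10] | symmetric, parallel links | $\mathcal O(d^{12}\epsilon^{-7}\Lambda^4\log\rho)$ |
| [9, Thm. 11] | symmetric | $\mathrm{poly}(d,1/\epsilon,L)\log^4(\lvert E\rvert/\beta)\log\rho$ |
| Theorem 12 (policy of [9]) | all | $\mathcal O(d^6\Lambda^2(\epsilon^{-3}+\log\rho))$ |
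| **Theorem 11** | **all** | $\tilde{\mathcal O}(d^2/\epsilon)$ |
| [9, Thm. 13] | two paths | $\Omega(d/\sqrt\epsilon)$ |
| **Theorem 13** | two paths | $\Omega(d^2\Lambda/\epsilon)$ |

The upper bounds in [9] also restrict $\beta$, to $\epsilon/d$ and $\epsilon^2/(L^3d^2)$ respectively. Theorem 13 applies to all monotone Markovian policies that observe path latencies. It matches the first term of our upper bound up to a constant factor.

The main obstacle is that agents react to *relative* latency differences. Each commodity therefore has its own effective step size, which changes whenever other commodities congest its edges. The usual regret inequalities of the commodities can then no longer be added up. We overcome this with a maximal inequality (Lemma 9): the latencies of the commodities can fluctuate substantially over a long phase only if the potential drops. Its proof uses that a path loses flow slowly, while batching still lets a good path gain flow quickly.

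### 1.3 Related Work

The model, the sampling distribution, and the comparison of the true potential gain with a virtual gain at fixed latencies are taken from [9]. We quote the conference version of that paper. Lemma 2 is a variant of its Lemma 4, and Theorem 13 refines its indistinguishability argument. Fischer, Olbrich, and Vöcking [8] adapt such policies to finitely many agents who each control a commodity. Ackermann et al. [1] study imitation in symmetric atomic games.

Several learning dynamics are known to converge in multi-commodity games. Blum, Even-Dar, and Ligett [5] treat general no-regret play. Chen and Lu [7] obtain an additive potential error of order $1/t$ after $t$ rounds of mirror descent. Vu, Antonakopoulos, and Mertikopoulos [12] obtain order $1/t^2$ with an accelerated method that uses memory. These bounds depend polynomially on absolute slopes or latencies, so they are pseudopolynomial for relative approximation.

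Awerbuch and Khandekar [3] give a stateless algorithm for the related concurrent flow problem, with running time $L\cdot\mathrm{poly}(\log|E|,1/\epsilon)$. The idea of letting flow increase more aggressively than it decreases appears in their work. Allen-Zhu and Orecchia [2] solve positive linear programs by coupling a descent argument with a regret argument, where the descent pays for truncated gradients. Our use of Lemma 4 follows this pattern. The logarithmic potential in Section 3.3 is the standard one for multiplicative weights [10]. Rates of order $1/t$ for multiplicative updates on a single simplex are unified in [6]. Lemma 7 is a form of the classical Rademacher–Menshov chaining argument (see [11]).

We know of no earlier polynomial bound on the time that sampling policies of this kind need to approximate the potential of a multi-commodity game.

## 2. THE BATCHED EXPLORATION-REPLICATION POLICY

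Write $x^+=\max\{x,0\}$ and set

$$\psi_{PQ}=\frac{\ell_P-\ell_Q}{\ell_P+\ell_Q},\qquad \eta=\frac1{8d},\qquad n=\left\lceil c\,d\Lambda^2\ln^2(2d\Lambda)\right\rceil .$$

Here $c$ is a sufficiently large absolute constant, determined in Lemma 9. In particular, $n\ge16$ and $n\ge d\Lambda$.

**Definition 1 (Batched policy).** *In each round, an agent is activated with probability $\eta/n$. An activated agent on path $P$ does the following.*

1. *Sampling: Draw $n$ independent samples from $q$.*
2. *Approval: Approve each sample $Q$ independently with probability $\psi_{PQ}^+$.*
3. *Migration: If a sample was approved, move to an approved sample of least latency, breaking ties by the order of drawing.*

Let $\pi_{PQ}$ be the probability that an approved sample $Q$, placed at a uniformly random position of the batch, is beaten by none of the other $n-1$ samples. An activated agent on $P$ moves to $Q$ with probability $nq_Q\psi^+_{PQ}\pi_{PQ}$. Therefore,

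$$\mu_{PQ}=\eta f_Pq_Qm_{PQ},\qquad\text{where}\quad m_{PQ}=\pi_{PQ}\psi_{PQ}^+\in[0,1].$$

Define the outflow, inflow, and net rates

$$y_P=\sum_Qq_Qm_{PQ},\qquad z_Q=\sum_Pp_Pm_{PQ},\qquad g_Q=\sum_Pp_P(m_{PQ}-m_{QP}).$$

The shares in the next round are

$$p'_Q=p_Q+\eta(q_Qz_Q-p_Qy_Q).\tag{3}$$

Since $(1-\beta)p_Q\le q_Q$ and $y_Q\le(1-\beta)\sum_Pp_Pm_{QP}+\beta$, it follows that

$$q'_Q/q_Q\ \ge\ 1+\eta\big((1-\beta)z_Q-y_Q\big)\ \ge\ 1+\eta\big((1-\beta)g_Q-\beta\big).\tag{4}$$

We measure progress by

$$D_i=\sum_{P,Q\in\mathcal P_i}p_Pq_Qm_{PQ}(\ell_P-\ell_Q),\qquad D=\sum_ir_iD_i .$$

Let $G_P=n\sum_Qq_Qm_{PQ}(\ell_P-\ell_Q)$ be the expected gain of an activated agent on $P$, at the current latencies. This agent moves with probability $ny_P$. Hence

$$y_P\le\frac1n,\qquad \sum_{Q\in\mathcal P_i}q_Qz_Q=\sum_{P\in\mathcal P_i}p_Py_P\le\frac1n,\qquad \sum_{P\in\mathcal P_i}p_PG_P=nD_i.\tag{5}$$

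### 2.1 Convergence

We first show that concurrent moves destroy at most half of the gain that the agents expect.

**Lemma 2.** *Suppose that a round changes $f$ into $f'$ by moving volumes $0\le\mu_{PQ}\le\frac1{8d}f_Pq_Q\psi^+_{PQ}$. Let $V=\sum_{P,Q}\mu_{PQ}(\ell_P-\ell_Q)$. Then $\Phi(f)-\Phi(f')\ge V/2$.*

*Proof.* By (1), it suffices to show $\sum_eB_e(f_e,f'_e)\le V/2$. Fix $e$, and let $x=f_e$, $x'=f'_e$, and $\hat\ell_e=\ell_e(x)+\beta\ell'_{\max}$. All sums below range over pairs with $\mu_{PQ}>0$.

*Case 1: $x'>x$.* We have $\sum_{Q\ni e}\mu_{PQ}/\psi_{PQ}\le\eta(x+\beta)$. Thus $x'-x\le\eta(x+\beta)$ and, by Cauchy–Schwarz,

$$(x'-x)^2\le\eta(x+\beta)\sum_{Q\ni e}\mu_{PQ}\psi_{PQ}.$$

Let $w=\max\{x,\beta\}$. Then $x'\le(1+2\eta)w$ and $\ell_e(w)\le\hat\ell_e$. Since $(1+2\eta)^d\le4/3$, Fact 1(a) gives

$$\ell_e(x')\le\tfrac43\hat\ell_e.\tag{6}$$

Consider $u\in[x,x']$. If $u\le\beta$, then $(x+\beta)\ell'_e(u)\le2\beta\ell'_{\max}$. Otherwise $x+\beta\le2u$, so $(x+\beta)\ell_e'(u)\le2d\,\ell_e(u)$. Both bounds are at most $\frac83d\hat\ell_e$. Hence

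$$B_e(x,x')\le\tfrac16\,\hat\ell_e\sum_{Q\ni e}\mu_{PQ}\psi_{PQ}.$$

*Case 2: $x'<x$.* In the same way, $x-x'\le\eta x$ and $(x-x')^2\le\eta x\sum_{P\ni e}\mu_{PQ}\psi_{PQ}$. On $[x',x]$ we have $x\ell'_e(u)\le\frac87d\,\ell_e(x)$. Hence

$$B_e(x,x')\le\tfrac16\,\ell_e(x)\sum_{P\ni e}\mu_{PQ}\psi_{PQ}.$$

Summing over the edges whose load changes and using (2), we obtain

$$\sum_eB_e\le\frac16\sum_{P,Q}\mu_{PQ}\psi_{PQ}(\ell_P+\ell_Q+\ell_{\min})\le\frac V4.\qquad\square$$

For our policy, the lemma says that

$$\Phi(f)-\Phi(f')\ge\eta D/2.\tag{7}$$

**Corollary 3.** *Under the batched policy, the potential is non-increasing and tends to $\Phi^*$.*

*Proof.* An agent gains at least as much as it would from its first sample alone, so $nD\ge\sum_{P,Q}f_Pq_Q\psi^+_{PQ}(\ell_P-\ell_Q)$. The right side is continuous in $f$ and vanishes only at equilibria. By (7), it tends to zero. Every limit point is therefore an equilibrium. □

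A good sample is passed over only in favor of one that is at least as good. The loss from batching can thus be charged to the agent's gain. Let $h(x)=x-x^2/2$. On $[-1,1]$ this function is increasing and concave, with $|h|\le3/2$ and $h'\le2$.

**Lemma 4.** *For any two paths $P,Q$ of a commodity,*

$$(\ell_P-\ell_Q)^+\le(\ell_P+\ell_Q)\,m_{PQ}+G_P,\tag{8}$$

$$\ell_P-\ell_Q\le2\ell_P\,h(m_{PQ}-m_{QP})+G_P.\tag{9}$$

*Proof.* With probability at least $1-\pi_{PQ}$, the batch of an agent on $P$ contains an approved sample of latency at most $\ell_Q$. Hence $G_P\ge(1-\pi_{PQ})(\ell_P-\ell_Q)^+$, which is (8).

For (9), write $\psi=\psi_{PQ}\in(-1,1)$ and note that

$$\ell_P-\ell_Q=2\ell_P\frac{\psi}{1+\psi}\le2\ell_Ph(\psi).$$

If $\psi<0$, then $\psi\le m_{PQ}-m_{QP}$, and we are done because $h$ is increasing. If $\psi\ge0$, then $m_{QP}=0$, and concavity gives $\pi_{PQ}(\ell_P-\ell_Q)\le2\ell_Ph(m_{PQ})$. Now add $(1-\pi_{PQ})(\ell_P-\ell_Q)\le G_P$. □

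## 3. ASYMMETRIC GAMES

In this section we prove the main theorem. We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$. These constants do not depend on $c$.

### 3.1 Phases

A *phase* consists of any $T=4dn$ consecutive rounds, so $\eta T=n/2$. We number its flows $f(0),\dots,f(T)$. Let $\delta=\Phi(f(0))-\Phi(f(T))$ be its potential drop. By (7),

$$\eta\sum_{t<T}D(t)\le2\delta.\tag{10}$$

By (3) and (5), all $0\le s\le t\le T$ satisfy

$$p_P(t)\ \ge\ p_P(s)\Big(1-\eta\sum_{u=s}^{t-1}y_P(u)\Big)\ \ge\ p_P(s)/2.\tag{11}$$

In particular, $p_P(0)\le2p_P(t)\le4q_P(t)$.

Since sampling probabilities also shrink slowly, their total growth in a phase is limited. Let $\xi_Q(t)=\ln(q_Q(t+1)/q_Q(t))$.

**Lemma 5.** *For every path $Q$, we have $\eta\sum_{t<T}z_Q(t)\le4\Lambda$ and $\sum_{t<T}|\xi_Q(t)|\le2\Lambda$.*

*Proof.* By (4) and (5), $q'_Q/q_Q\ge(1-\eta/n)(1+\eta z_Q/2)$. Hence $\xi_Q\ge\ln(1-\eta/n)+\eta z_Q/4$. Both claims follow from $\sum_t\xi_Q(t)\le\ln(N/\beta)$ and $(1-\eta/n)^T\ge1/2$. □

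As a reference value for commodity $i$, we use the current latency of its *initial* distribution,

$$b_i(t)=\sum_{P\in\mathcal P_i}p_P(0)\,\ell_P(t)\le2\bar\ell_i(t).$$

We also define $\chi_i=\sum_{P,Q\in\mathcal P_i}p_Pq_Qm_{PQ}^2$. By Jensen's inequality,

$$\sum_{P\in\mathcal P_i}p_Py_P^2\le\chi_i\qquad\text{and}\qquad\sum_{Q\in\mathcal P_i}q_Qz_Q^2\le\chi_i.\tag{12}$$

**Lemma 6.** *At all times $0,\dots,T$, the following hold for every commodity $i$.*

*(a) $\sum_{P\in\mathcal P_i}p_P|\ell_P-b_i|\le8\sqrt{\bar\ell_iD_i}+4nD_i$.*

*(b) For $P\in\mathcal P_i$, we have $(\ell_P-b_i)^+\le16b_iy_P+5G_P$ and $(b_i-\ell_P)^+\le8b_iz_P+10nD_i$.*

*(c) $b_i\chi_i\le81D_i$.*

*Proof.* Since $m_{PQ}\le\psi^+_{PQ}$, we have

$$\sum_{P,Q\in\mathcal P_i}p_Pq_Qm_{PQ}^2(\ell_P+\ell_Q)\le D_i.\tag{13}$$

(a) As $p(0)\le2p$, the left side is at most $4\sum_{P,Q}p_Pp_Q(\ell_P-\ell_Q)^+$. By (8) and (5), this is at most

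$$4\sum_{P,Q}p_Pp_Q(\ell_P+\ell_Q)m_{PQ}+4nD_i.$$

By Cauchy–Schwarz, $p\le2q$, and (13), the last sum is at most $\sqrt{2\bar\ell_i}\sqrt{2D_i}$.

(b) From (8) we get $(\ell_P-\ell_Q)^+\le2\ell_Pm_{PQ}+G_P$. Averaging over $Q$ with weights $p_Q(0)\le4q_Q$ gives

$$\ell_P-b_i\le8\ell_Py_P+G_P\le\ell_P/2+G_P,$$

because $n\ge16$. Thus $\ell_P\le2b_i+2G_P$, and so

$$(\ell_P-\ell_Q)^+\le4b_im_{PQ}+5G_P.$$

Averaging over $Q$ with weights $p_Q(0)\le4q_Q$ gives the first claim. Averaging over $P$ with weights $p_P(0)\le2p_P$ gives the second.

(c) Let $A=\{Q\in\mathcal P_i:\ell_Q\le b_i/2\}$. By (13), the pairs with $Q\notin A$ contribute at most $D_i$ to $b_i\chi_i$. By (5), the other pairs contribute at most $b_i\gamma/n$, where $\gamma=\min\{1,n\,q(A)\}$.

An activated agent with $\ell_P\ge3b_i/4$ approves a sample from $A$ with probability at least $1/5$. Its batch therefore contains an approved sample from $A$ with probability at least $1-e^{-nq(A)/5}\ge\gamma/10$. It follows that

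$$nD_i\ge\frac\gamma{10}\sum_Pp_P\Big(\ell_P-\frac{3b_i}4\Big)^+\ge\frac\gamma{20}\sum_Pp_P(0)\Big(\ell_P-\frac{3b_i}4\Big)=\frac{\gamma b_i}{80}.\qquad\square$$

### 3.2 Stability of the Latencies

Different commodities may see their largest latencies at different times. To control all these maxima together, we bound the increments of $\sqrt{b_i}$ on every time scale. For a real sequence $a$ and an interval $J$ of integers, let

$$\operatorname{osc}_J(a)=\max_Ja-\min_Ja,\qquad \mathcal E_J(a)=\sum_{s,t\in J,\ s<t}\frac{(a(t)-a(s))^2}{(t-s)^2}.$$

We omit $J$ when it is $\{0,\dots,T\}$.

**Lemma 7.** $\operatorname{osc}_J(a)^2\le18\lceil\log_2|J|\rceil\,\mathcal E_J(a)$.

*Proof.* Fix $u\in J$. Repeatedly split the current interval $U$ into intervals $U',U''$ whose sizes differ by at most one, and keep the one containing $u$. After at most $\lceil\log_2|J|\rceil$ steps, only $u$ is left.

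In one step, the mean of $a$ changes by at most the difference between its means on $U'$ and $U''$. Since $|U|^2\le\frac92|U'||U''|$, the square of this difference is at most

$$\frac1{|U'||U''|}\sum_{s\in U',\,t\in U''}(a(t)-a(s))^2\le\frac92\sum_{s\in U',\,t\in U''}\frac{(a(t)-a(s))^2}{(t-s)^2}.$$

No pair occurs in two steps. By Cauchy–Schwarz, the squared distance of $a(u)$ from the mean on $J$ is at most $\frac92\lceil\log_2|J|\rceil\mathcal E_J(a)$. Apply this to a maximizer and a minimizer of $a$. □

Let $a_i=\sqrt{b_i}$. We will control its increments through the gain of $\tau$ consecutive rounds, evaluated at the latencies of the first of them:

$$\Gamma_i(s,\tau)=\sum_{P\in\mathcal P_i}\ell_P(s)\big(p_P(s)-p_P(s+\tau)\big).$$

**Lemma 8.** *For every commodity $i$ and $1\le\tau\le T$,*

$$\frac1\tau\sum_{s=0}^{T-\tau}\Gamma_i(s,\tau)\ \lesssim\ \Lambda\eta\sum_{t<T}D_i(t)+\frac{\Lambda\ln T}{n}\,\mathcal E(a_i).$$

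*Proof.* All paths in this proof belong to $\mathcal P_i$. Define

$$Y(s)=\sum_Py_P(s)\big(p_P(s)-p_P(s+\tau)\big)^+,\qquad Z(s)=\sum_Qz_Q(s)\big(p_Q(s+\tau)-p_Q(s)\big)^+.$$

By (11), the share of $P$ decreases by at most $p_P(s)\eta\tau/n$ between times $s$ and $s+\tau$. The total increase of the shares is therefore at most $\eta\tau/n$. Subtracting $b_i(s)$ from all latencies does not change $\Gamma_i(s,\tau)$. Hence Lemma 6(b) and (5) give

$$\Gamma_i(s,\tau)\le15\eta\tau D_i(s)+16\,b_i(s)\big(Y(s)+Z(s)\big).\tag{14}$$

Partition $\{0,\dots,T-\tau\}$ into intervals $I$ of size $\tau$, the last possibly shorter. For each $I$, let $J=\{\min I,\dots,\max I+\tau-1\}$. Then $I\subseteq J\subseteq\{0,\dots,T-1\}$ and $|J|\le2\tau$. Every time lies in at most two of the intervals $J$. We claim that

$$\sum_{s\in I}\big(Y(s)+Z(s)\big)\lesssim\Lambda\tau\min\Big\{\frac1n,\ \eta\sum_{t\in J}\chi_i(t)\Big\}.\tag{15}$$

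*The terms $Y$.* By (5), $Y(s)\le1/n$. Moreover, (11) and (12) give

$$Y(s)\le\eta\sum_{t=s}^{s+\tau-1}\sum_Pp_P(s)\,y_P(s)\,y_P(t)\le\eta\sum_{t=s}^{s+\tau-1}\Big(\frac{\chi_i(s)}2+\chi_i(t)\Big).$$

The second step uses $2y_P(s)y_P(t)\le y_P(s)^2+y_P(t)^2$ and $p_P(s)\le2p_P(t)$. Summing over $s\in I$ proves both bounds for $Y$.

*The terms $Z$.* By (3),

$$\sum_{s\in I}Z(s)\le\eta\sum_Q\ \sum_{s,t\in J,\ s\le t}z_Q(s)\,q_Q(t)\,z_Q(t).\tag{16}$$

By Lemma 5 and (5), this is at most $4\Lambda|J|/n$.

For the other bound, let $H_Q=\sum_{t\in J}\sqrt{q_Q(t)}\,z_Q(t)$. In one round, $q_Q$ grows by a factor of at most $1+\eta z_Q$. Thus $\sqrt{q_Q(t)}\le\sqrt{q_Q(s)}+\eta H_Q$ for $s\le t$ in $J$. We apply this to one factor $\sqrt{q_Q(t)}$ in (16). Lemma 5, Cauchy–Schwarz, and (12) then bound (16) by

$$\eta\sum_Q(1+4\Lambda)H_Q^2\le5\Lambda\eta\,|J|\sum_{t\in J}\chi_i(t).$$

This proves (15).

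For $s\in I$ we have $b_i(s)\le2\min_Jb_i+2\operatorname{osc}_J(a_i)^2$. We combine the first summand with the second bound in (15) and Lemma 6(c). We combine the second summand with the first bound in (15) and Lemma 7. This yields

$$\frac1\tau\sum_{s\in I}b_i(s)\big(Y(s)+Z(s)\big)\lesssim\Lambda\eta\sum_{t\in J}D_i(t)+\frac{\Lambda\ln T}n\,\mathcal E_J(a_i).$$

Now sum over $I$, use $\sum_J\mathcal E_J(a_i)\le2\mathcal E(a_i)$, and substitute into (14). □

The fluctuation $\mathcal E(a_i)$ appears on the right side of Lemma 8, but with a factor $1/n$. The batch size is chosen so that this term can be absorbed.

**Lemma 9.** *If $c$ is sufficiently large, every phase satisfies $\sum_ir_i\operatorname{osc}(a_i)^2\lesssim n\delta/\Lambda$.*

*Proof.* Let $f_{e,i}$ be the load of commodity $i$ on $e$ at time $0$, and abbreviate $\lambda_e(t)=\ell_e(f_e(t))$. Then $\sqrt{r_i}\,a_i(t)$ is the Euclidean norm of the vector $\big(\sqrt{f_{e,i}\lambda_e(t)}\big)_e$. For $s<t$ we obtain

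$$\begin{aligned}\sum_ir_i\big(a_i(t)-a_i(s)\big)^2&\le\sum_ef_e(0)\Big(\sqrt{\lambda_e(t)}-\sqrt{\lambda_e(s)}\Big)^2\\&\le4d\sum_eB_e\big(f_e(s),f_e(t)\big)\\&\le4d\sum_ir_i\,\Gamma_i(s,t-s).\end{aligned}$$

The first step is the triangle inequality. The second uses Fact 1(c) and (11). The third uses (1) and $\Phi(f(t))\le\Phi(f(s))$.

Let $\mathcal E=\sum_ir_i\mathcal E(a_i)$. Divide by $(t-s)^2$ and sum over all pairs, grouping them by $\tau=t-s$. By Lemma 8, (10), and $\sum_{\tau\le T}1/\tau\lesssim\ln T$, there is an absolute constant $c_1\ge1$ with

$$\mathcal E\le c_1\,d\Lambda\ln T\cdot\delta+c_1\frac{d\Lambda\ln^2T}{n}\,\mathcal E.$$

For $c\ge2$ we have $\ln T=\ln(4dn)\lesssim\ln c\cdot\ln(2d\Lambda)$. We can therefore fix an absolute constant $c$ such that $n\ge2c_1d\Lambda^2\ln^2T$. Then the last term is at most $\mathcal E/2$, so $\mathcal E\le2c_1d\Lambda\ln T\cdot\delta$. Finally, Lemma 7 gives

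$$\sum_ir_i\operatorname{osc}(a_i)^2\lesssim d\Lambda\ln^2T\cdot\delta\le n\delta/\Lambda.\qquad\square$$

### 3.3 Approximation of the Potential

We can now add up the regret inequalities of the commodities. Define

$$K_i=\sum_{Q\in\mathcal P_i}p^*_Q\ln\frac1{q_Q}\in[0,\Lambda],\qquad W=\sum_ir_i\bar\ell_iK_i\in[0,\Lambda\bar\ell].$$

These quantities depend only on the current flow, so $W$ telescopes over consecutive phases.

**Lemma 10.** *Suppose that $\bar\ell\le C$ at all times of a phase, and let $R=n\delta+\Lambda nD(T)$. Then*

$$\eta\sum_{t<T}\big(\Phi(f(t))-\Phi^*-16\beta C\big)\le2W(0)-2W(T)+\mathcal O\big(\sqrt{\Lambda CR}+R\big).$$

*Proof.* Fix a round and a path $Q\in\mathcal P_i$, and average (9) over $P$ with weights $p_P$. Since $|h|\le3/2$, replacing the factor $\ell_P$ by $b_i$ costs at most $3\sum_Pp_P|\ell_P-b_i|$. Jensen's inequality, (5), and Lemma 6(a) then give

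$$\bar\ell_i-\ell_Q\le2b_ih(g_Q)+24\sqrt{\bar\ell_iD_i}+13nD_i.$$

Let $\tilde g=(1-\beta)g_Q-\beta$. Then $\tilde g\in[-1,1]$ and $0\le g_Q-\tilde g\le2\beta$. By (4),

$$\xi_Q\ge\ln(1+\eta\tilde g)\ge\eta\tilde g-\eta^2\tilde g^2\ge\eta h(\tilde g)\ge\eta\big(h(g_Q)-4\beta\big).$$

Together with $b_i\le2\bar\ell_i$, this shows

$$\eta(\bar\ell_i-\ell_Q)\le2b_i\xi_Q+\eta\Big(16\beta\bar\ell_i+24\sqrt{\bar\ell_iD_i}+13nD_i\Big).\tag{17}$$

Multiply (17) by $r_ip^*_Q$ and sum over $Q$, $i$, and $t<T$. By convexity, the left side is at least $\eta\sum_t(\Phi(f(t))-\Phi^*)$. The terms with $\beta$ contribute at most $16\beta C\eta T$. By Cauchy–Schwarz and (10), the terms with $D_i$ contribute at most $24\sqrt{Cn\delta}+26n\delta$.

It remains to bound the terms with $\xi_Q$. Let $\omega_i=\max_{t\le T}|b_i(t)-b_i(0)|$. Lemma 5 and $b_i(0)=\bar\ell_i(0)$ give

$$\begin{aligned}\sum_{t<T}\sum_{Q\in\mathcal P_i}p^*_Q\,b_i(t)\xi_Q(t)&\le b_i(0)\big(K_i(0)-K_i(T)\big)+2\Lambda\omega_i\\&\le\bar\ell_i(0)K_i(0)-\bar\ell_i(T)K_i(T)+3\Lambda\omega_i+\Lambda|\bar\ell_i(T)-b_i(T)|.\end{aligned}$$

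We have $\omega_i\le2a_i(0)\operatorname{osc}(a_i)+\operatorname{osc}(a_i)^2$ and $\sum_ir_ia_i(0)^2\le C$. So Cauchy–Schwarz and Lemma 9 give

$$\Lambda\sum_ir_i\omega_i\lesssim\sqrt{\Lambda Cn\delta}+n\delta.$$

Lemma 6(a) gives

$$\Lambda\sum_ir_i|\bar\ell_i(T)-b_i(T)|\le8\Lambda\sqrt{CD(T)}+4\Lambda nD(T).$$

Each of these error terms is $\mathcal O(\sqrt{\Lambda CR}+R)$. □

**Theorem 11.** *Consider an instance with any number of commodities and any initial flow. Let $0<\epsilon\le1$, and let $\beta\le\epsilon/(200d)$ satisfy (2). Then the batched policy has $\Phi\le(1+\epsilon)\Phi^*$ at all times after*

$$\mathcal O\left(\frac{d^2\Lambda}{\epsilon}+d^2\Lambda^2\log^2(2d\Lambda)\,\log\frac{2\rho}{\epsilon}\right)$$

*rounds.*

*Proof.* Fix $\Delta\ge\epsilon\Phi^*$. We bound the number of rounds in which $\Phi-\Phi^*\in(\Delta,2\Delta]$. These rounds are consecutive. By Fact 1(b), they satisfy

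$$\bar\ell\le C:=(d+1)(\Phi^*+2\Delta)\le6d\Delta/\epsilon.\tag{18}$$

In particular, $16\beta C\le\Delta/2$.

Suppose that the gap stays in this range at times $t_0,\dots,t_0+(M+1)T$. By (7), the values of $D$ in these $(M+1)T$ rounds sum to at most $2\Delta/\eta$. Hence there is an offset $o\in\{0,\dots,T-1\}$ with

$$\sum_{j=0}^MD(t_0+o+jT)\le\frac{2\Delta}{\eta T}=\frac{4\Delta}n.$$

Apply Lemma 10 to the $M$ consecutive phases starting at time $t_0+o$. Their values of $R$ sum to at most $n\Delta+4\Lambda\Delta\le5n\Delta$. Adding the inequalities and using Cauchy–Schwarz, we get

$$\frac{Mn\Delta}4\le2\Lambda C+\mathcal O\Big(\sqrt{\Lambda C\cdot Mn\Delta}+n\Delta\Big).$$

It follows that $Mn\lesssim\Lambda C/\Delta+n$. Since $T=4dn$ and $n\ge d\Lambda$, the gap lies in $(\Delta,2\Delta]$ for at most

$$\mathcal O(d\Lambda C/\Delta+dn)=\mathcal O(d^2\Lambda\,\Phi^*/\Delta+dn)$$

rounds. Now sum over $\Delta=2^j\epsilon\Phi^*$ for $0\le j\le\log_2(\rho/\epsilon)$. The first terms form a geometric series with sum $\mathcal O(d^2\Lambda/\epsilon)$. The second terms sum to $\mathcal O(dn\log(2\rho/\epsilon))$. □

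## 4. ONE SAMPLE PER ROUND

The exploration-replication policy of [9] activates an agent with probability $1/32$ and draws one sample $Q$. The agent then moves from $P$ to $Q$ with probability $(\ell_P-\ell_Q)^+/(d\,\ell_P)$, in terms of shifted latencies. In this section we therefore redefine

$$\eta=\frac1{32d},\qquad m_{PQ}=\frac{(\ell_P-\ell_Q)^+}{\ell_P}\le2\psi^+_{PQ},$$

so that again $\mu_{PQ}=\eta f_Pq_Qm_{PQ}$. We define $y,z,g,D$ from these rates as before. Equations (3) and (4) remain valid. Lemma 2 applies, and so do (6) and (7).

Paths can now lose flow quickly, so Lemma 9 is not available. We use a bound on the total variation of the latencies instead.

**Theorem 12.** *Under the assumptions of Theorem 11, the exploration-replication policy of [9] has $\Phi\le(1+\epsilon)\Phi^*$ at all times after $\mathcal O\big(d^6\Lambda^2(\epsilon^{-3}+\log\rho)\big)$ rounds.*

*Proof.* Fix $\Delta\ge\epsilon\Phi^*$, and let $C$ be as in (18). Put $\theta=\Delta/(2C)$, so that $4\beta\le\theta\le1$. Consider $T=\lceil4\Lambda/(\eta\theta)\rceil$ consecutive rounds throughout which the gap lies in $(\Delta,2\Delta]$. Number the flows $0,\dots,T$, and let $\delta$ be the potential drop. Define

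$$\sigma_i=\sum_{P,Q\in\mathcal P_i}p_Pq_Q(\ell_P-\ell_Q)^+,\qquad\sigma=\sum_ir_i\sigma_i,\qquad S=\sum_{t<T}\sigma(t).$$

Note that $\sum_{P,Q}\mu_{PQ}\ell_P=\eta\sigma$. By Cauchy–Schwarz, $\sigma\le\sqrt{CD}$. Hence (7) gives $S\le8\sqrt{dCT\delta}$. We show in three steps that $S$ must be large.

*Step 1: No path is cheap in every round.* Let $Q\in\mathcal P_i$. Averaging the inequality $\ell_P-\ell_Q\le\ell_P(m_{PQ}-m_{QP})$ over $P$ gives

$$\bar\ell_i-\ell_Q\le\bar\ell_ig_Q+\sum_Pp_P|\ell_P-\bar\ell_i|\le\bar\ell_ig_Q+4\sigma_i.$$

If $g_Q>\theta$ in all $T$ rounds, then by (4) the probability $q_Q$ grows by a factor of at least $(1+\eta\theta/2)^T\ge e^\Lambda>N/\beta$. This is impossible. Therefore,

$$\max_t\ell_Q(t)\ge(1-\theta)\min_t\bar\ell_i(t)-4\sum_{t<T}\sigma_i(t).$$

*Step 2: Average latencies decrease little.* If a load drops from $x$ to $x'$, then Fact 1(a) gives $x'(\ell_e(x)-\ell_e(x'))\le d\,\ell_e(x)(x-x')$. So in one round,

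$$\sum_ir_i\big(\bar\ell_i(f)-\bar\ell_i(f')\big)^+\le\sum_P(f_P-f_P')^+\ell_P+d\sum_e\ell_e(f_e)(f_e-f'_e)^+\le(d+1)\eta\sigma\le\sigma.$$

Hence $\sum_ir_i\min_t\bar\ell_i(t)\ge\bar\ell(0)-S$.

*Step 3: Edge costs increase little.* If a load rises from $x$ to $x'$, then $x\ell_e(x)$ rises by at most $\frac43(d+1)\hat\ell_e(x'-x)$, by Fact 1(b) and (6). By (2), these increases in one round sum to at most

$$\tfrac43(d+1)\sum_{P,Q}\mu_{PQ}(\ell_Q+\ell_{\min})\le\tfrac83(d+1)\eta\sigma\le\sigma.$$

With $X_e=\max_tf_e(t)$, we conclude that $\sum_eX_e\ell_e(X_e)\le\bar\ell(0)+S$.

Now bound each term of $\Phi^*$ from below by its tangent at $X_e$. Since $X_e\ge f_e(0)$, the three steps give

$$\Phi^*\ \ge\ \Phi(f(0))+\sum_Qf^*_Q\max_t\ell_Q(t)-\sum_eX_e\ell_e(X_e)\ \ge\ \Phi(f(0))-\theta C-6S.$$

As $\theta C=\Delta/2$, this implies $S\ge\Delta/12$, and hence $\delta=\Omega(\Delta^2/(dCT))$.

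There can be only $\mathcal O(dCT/\Delta)$ disjoint blocks of this kind. The gap therefore lies in $(\Delta,2\Delta]$ for $\mathcal O(dCT^2/\Delta)=\mathcal O\big(d^6\Lambda^2(1+\Phi^*/\Delta)^3\big)$ rounds. Summing over $\Delta=2^j\epsilon\Phi^*$ completes the proof. □

## 5. LOWER BOUND

Fix a network and the parameters $d$, $\beta$, and $\epsilon$, and let $\alpha=0$. Call an assignment of latency functions *admissible* if it has relative slope $d$, has $\ell_{\min}>0$, and satisfies (2).

A policy is *path-based Markovian* if the next flow is a function of the current flow and the current latencies of all paths. This function may depend arbitrarily on the network and the parameters. The policy is *monotone* if it never increases the potential of an admissible instance. Both policies analyzed above have these properties.

**Theorem 13.** *Let $d\ge1$, $0<\epsilon\le1$, and $0<\beta\le1/4$. There is an admissible symmetric instance with two paths, and an initial flow with $\rho\le1+4\epsilon$, on which every monotone path-based Markovian policy needs at least*

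$$\frac{d^2}{16\epsilon}\ln\frac1{2\beta}\ \ge\ \frac{d^2\Lambda}{64\epsilon}$$

*rounds to reach $\Phi\le(1+\epsilon)\Phi^*$.*

*Proof.* The network consists of an edge $e_0$ followed by two parallel edges $e_1,e_2$. With $\gamma=4\epsilon/d$, their latencies are

$$\ell_0(u)=u^d,\qquad\ell_1(u)=1/d,\qquad\ell_2(u)=1/d+\gamma.$$

Constraint (2) reads $2d^2\beta^d\le1$, which holds for $\beta\le1/4$.

Let $x$ be the flow on $e_1$, and start at $x=\beta$. We have $\Phi^*=\frac1{d+1}+\frac1d<\frac2d$ and $\Phi-\Phi^*=\gamma(1-x)$. Thus $\rho\le1+4\epsilon$, a monotone policy never decreases $x$, and it has to reach $x\ge1/2$.

Suppose that the policy moves from $x\in[\beta,1/2)$ to $x+s$. Let $A=1+1/d$ and $0<\kappa\le x$. Consider a second instance with

$$\tilde\ell_0(u)=0,\qquad\tilde\ell_1(u)=A+\frac{dA}{2x}\int_0^u\min\Big\{1,\frac{(w-x)^+}\kappa\Big\}\,dw,\qquad\tilde\ell_2(u)=A+\gamma.$$

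For $u\le2x$ we have $u\tilde\ell_1'(u)\le dA$, and for $u\ge2x$ we have $\tilde\ell_1(u)\ge Au/(2x)$. So the relative slope is $d$. All derivatives vanish on $[0,\beta]$, so the instance is admissible.

At the flow $x$, both instances have path latencies $A$ and $A+\gamma$. The policy therefore makes the same move in the second instance, for every $\kappa$. Monotonicity and the limit $\kappa\to0$ give

$$-\gamma s+\frac{dA}{4x}s^2\le0,\qquad\text{so}\qquad s\le\frac{16\epsilon}{d^2}\,x.$$

After $t$ rounds, we thus have $x\le\beta\exp(16\epsilon t/d^2)$, which proves the first bound. The second follows from $\Lambda=\ln(4/\beta)\le4\ln\frac1{2\beta}$. □

For monotone Markovian policies that also see the latencies of individual edges, omit $e_0$ and take $\ell_1=A=1$ and $\ell_2=1+\gamma$ with $\gamma=2\epsilon$. The same proof then gives a lower bound of $\frac d{8\epsilon}\ln\frac1{2\beta}$ rounds.

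## 6. OPEN PROBLEMS

Our lower bound uses two paths and a constant initial ratio. It leaves open the right dependence on $\log N$ and $\log\rho$. How far can the second term of Theorem 11 be reduced?

With one sample per round, a gap remains between $d^2/\epsilon$ and $d^6/\epsilon^3$. Does the policy of [9] already attain the lower bound?

Finally, the potential weighs commodities by their share of the total latency. How many rounds are needed until every commodity, however small, is close to equilibrium relative to its own latency?
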